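# Matrix Completion with Graph Information: Sample Complexity at the Effective Dimension of the Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $\mu$-incoherent $m\times n$ matrix of rank $r$ from random entries, given similarity graphs on its rows and columns. The guarantee of Wang et al. (2025) needs a sample size that is quadratic in the rank, quartic in the condition number, and at least proportional to $m+n$ however good the graphs are. Without graphs, the optimal sample size is now known to be of order $\mu r(m+n)\log(m+n)$. We show that graphs allow recovery below this threshold. Our algorithm uses $O(\mu r d\log(m+n))$ entries, where $d\le m+n$ is an effective dimension defined by the heat kernels of the graphs. It converges linearly to within a constant multiple of the norm of the high-frequency part of the matrix. Nothing is assumed about that part or about the condition number. Under the smoothness condition of Wang et al., this gives an explicit trade-off between sample size and accuracy, and switching the graph filter off gives exact recovery at the optimal graph-free rate. We also prove lower bounds on both the sample size and the limiting error.

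## 1. Introduction

Matrix completion asks for a rank-$r$ matrix $X_\star\in\mathbb R^{m\times n}$ given its entries on a random set $\Omega$, which contains each position independently with probability $p$. In many applications one also knows graphs $G_1$ and $G_2$ whose edges join similar rows and similar columns. An observed entry then says something about its neighbors, so fewer observations should be needed.

Wang et al. (2025) analyzed a graph regularized scaled gradient method, GSGD, for this problem. Suppose that $X_\star$ is $\mu$-graph incoherent with condition number $\kappa$, and that the graphs are $\psi$-smooth on it. Their Theorem 4 gives linear convergence when

$$p\gtrsim\big(\mu^2\kappa^2\vee\mu\log(m\vee n)\vee\psi\big)\frac{r^2\kappa^2}{m\wedge n}.\tag{1}$$

This leaves three questions. (1) Can the graphs lower the order of the sample size? In (1) they gain only a constant over the corresponding graph-free bound. (2) Can such a gain be combined with linear dependence on $\mu r$ and no dependence on $\kappa$? (3) What accuracy is possible when smoothness is only approximate, for example because of false edges?

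Our contributions are as follows.

1. Algorithmically, we precondition the gradient with the heat kernels of the graphs at a time $h\ge0$, and enforce incoherence through the proximal map of a nonconvex penalty.

2. Theoretically, we prove that $pmn\gtrsim\mu r\,d(h)\log(m+n)$ implies
$$\|X_t-X_\star\|_F\le 3\cdot2^{-t}\|X_\star\|_F+240\,b(h)\qquad\text{for all }t\ge0.$$
Here $d(h)\le m+n$ is the effective dimension, and $b(h)$ is the norm of the part of $X_\star$ at graph frequencies above $1/(32h)$. The result holds for every pair of graphs and every incoherent matrix. It applies even when most rows and columns contain no observation.

3. As for optimality, we show that the sampling condition is necessary for every row graph and a suitable column graph, up to a logarithmic rescaling of $h$. We also show that the error permitted by $\psi$-smoothness is unavoidable.

Section 2 describes the algorithm, Section 3 states its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the supplemental material.

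### 1.1. Relevant Literature

#### 1.1.1. Nonconvex Optimization Based Matrix Completion

GSGD extends the scaled gradient method of Tong et al. (2021), and graph-free bounds have since improved greatly. For $n\times n$ matrices, Cai et al. (2026) obtained $O(\mu rn\log n\log(2\mu r\kappa))$ entries. Hariri (2026a) and Yan et al. (2026) proved that $O(\mu rn\log n)$ entries suffice for nuclear norm minimization. Hariri (2026b) attained this order with a fast nonconvex algorithm. It matches the lower bound of Candès and Tao (2010), so any further reduction needs additional information.

#### 1.1.2. Matrix Completion with Graph Information

Rao et al. (2015) proved consistency of Laplacian regularized estimators. Sharp gains from graphs are known for discrete ratings with planted communities (Zhang et al. 2021). Puy et al. (2018) studied random sampling of band-limited graph signals, without low-rank structure.

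The closest results for real matrices concern inductive completion, in which low-frequency eigenvectors can serve as features. For *exact* features, Chen (2015) obtained a sample size linear in the rank, up to logarithms. For *inexact* features of dimension $a$ and coherence $\mu_1$, Yang and Ma (2026) need order $\kappa^2\mu^2r^2\mu_1a\log n$ entries and a further regularity condition.

Our result differs from these in two ways. It goes below the optimal graph-free sample size whenever $d(h)\ll m+n$. It also handles inexact side information with the factor $\mu r$ in place of $\kappa^2\mu^2r^2$, and with no condition on the misspecification. The parameters $d(h)$ and $\mu_1a$ have the same order on cycles, for example. On other graphs $d(h)$ can be larger, and we do not treat general features.

Several ingredients come from earlier work.

- The penalty combines variational norms of local max-norm type (Foygel et al. 2012) with the quadratic envelope idea (Larsson and Olsson 2016).
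- Guédon and Vershynin (2016) used Grothendieck's inequality to avoid logarithms for sparse random matrices.
- Independent batches follow Gross (2011), and the median selection follows Nemirovski and Yudin (1983).
- Random rounding to reuse randomness goes back to Saks and Zhou (1999). Treating spectral gaps separately is in the spirit of Jain and Netrapalli (2015).

The main step specific to graphs is Lemma 2, which writes a squared heat kernel as an average of block matrices. Its random assignment resembles the rounding of Kleinberg and Tardos (2002).

### 1.2. Notation

Put $N=m+n$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{2,\infty}$ for the Frobenius norm, the spectral norm and the largest row norm. The symbols $\vee,\wedge$ denote maximum and minimum, and $c,C,C_0$ are positive universal constants.

The fixed matrix $X_\star$ has compact SVD $U\Sigma V^T$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Set $P_\perp=I-UU^T$ and $Q_\perp=I-VV^T$. Define $\mathcal P_{T^\perp}X=P_\perp XQ_\perp$ and $\mathcal P_T=\mathcal I-\mathcal P_{T^\perp}$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

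The graphs are undirected, with nonnegative weights and Laplacians $L_1,L_2$. As in Wang et al. (2025), for $\lambda>0$ and $0<\beta\le1$ let
$$\mathcal A=(I+\lambda L_1)^{-1},\quad\mathcal B=(I+\lambda L_2)^{-1},\quad L_W=(1+\beta)I-\beta\mathcal A,\quad L_H=(1+\beta)I-\beta\mathcal B.$$

## 2. Algorithm

Let $J=\lceil120\log_2N\rceil$ and $q=1-(1-p)^{1/J}\ge p/J$. Give each observed position an independent vector of $J$ Bernoulli$(q)$ labels, conditioned to be nonzero. Let $\Omega_s$ consist of the positions whose $s$-th label is one. Then $\Omega_1,\dots,\Omega_J$ are independent Bernoulli$(q)$ sets with union $\Omega$.

### 2.1. Update Rules Based on Preconditioned Gradient Descent

Fix $h\ge0$. The heat kernels $K_i=e^{-hL_i}$ are positive semidefinite and entrywise nonnegative, with unit row sums. Their largest entries lie on the diagonal.

**Definition 1 (Effective dimension).** Let $d_1(h)=m\max_i(K_1)_{ii}$, $d_2(h)=n\max_j(K_2)_{jj}$, and $d=d(h)=d_1(h)+d_2(h)$.

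Thus $2\le d(h)\le d(0)=N$, and $d(h)$ is nonincreasing. Let $\Pi_i$ project onto the eigenvectors of $L_i$ whose eigenvalues $\ell$ satisfy $h\ell\le1/32$. Define
$$\mathcal F X=K_1^2XK_2^2,\qquad\mathcal SX=\Pi_1X\Pi_2.$$
We call $X$ *band-limited* if $\mathcal SX=X$. The preconditioned gradient step on batch $s$ is

$$\mathcal G_s(X)=X-q^{-1}\mathcal F\mathcal P_{\Omega_s}(X-X_\star).\tag{2}$$

### 2.2. Incoherence and New Proximal Operator

Put $\alpha_1=\mu r/m$ and $\alpha_2=\mu r/n$.

**Definition 2 (Incoherence).** The matrix $X_\star$ is $\mu$-incoherent if $\|U\|_{2,\infty}^2\le\alpha_1$ and $\|V\|_{2,\infty}^2\le\alpha_2$. It is $\mu$-graph incoherent (Wang et al. 2025) if these bounds hold for $L_W^{1/2}U$ and $L_H^{1/2}V$.

Let $\mathcal C_1=\{P\in\mathbb R^{m\times m}:0\preceq P\preceq I,\ \max_iP_{ii}\le\alpha_1\}$, and define

$$\phi_1(X)=\min\big\{\|G\|_F^2:X=P^{1/2}G,\ P\in\mathcal C_1\big\}=\min\Big\{\operatorname{tr}S:\begin{pmatrix}P&X\\X^T&S\end{pmatrix}\succeq0,\ P\in\mathcal C_1\Big\}.\tag{3}$$

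The two forms agree by the Schur complement, and the second shows that $\phi_1$ is convex. Define $\phi_2(X)$ in the same way from $X^T$ and $\alpha_2$. We always have $\phi_i(X)\ge\|X\|_F^2$. Equality holds at a $\mu$-incoherent $X_\star$, as one sees by taking $P=UU^T$ or $VV^T$. Set

$$\Phi(X)=\phi_1(X)+\phi_2(X)-2\|X\|_F^2,\qquad\mathcal Q(Y)=\arg\min_X\ \|X-Y\|_F^2+\tfrac14\Phi(X).\tag{4}$$

Although $\Phi$ is nonconvex in general, the objective in (4) is strongly convex.

### 2.3. Initialization and Reuse of the Sample

A *sweep* from $X$ computes
$$X^{(0)}=\mathcal SX,\qquad X^{(s)}=\mathcal S\mathcal Q\big(\mathcal G_s(X^{(s-1)})\big),\quad s=1,\dots,J.$$
For each $s\ge1$, consider the smallest closed Frobenius ball centered at $X^{(s)}$ that contains more than half of $X^{(1)},\dots,X^{(J)}$. The output $\mathcal R(X)$ is the first iterate for which this radius is least. Our initialization is $\mathcal R(0)$.

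Two further operations let us reuse the batches indefinitely. Each depends on a scale $\tau>0$. Put $\Gamma=N^{15}$ and $\Lambda=\Gamma^2$.

*Rounding.* Draw one uniform $u\in[0,1]$, independently of the batches. With $w=N^{16}\tau$, let $[X]_\tau$ have entries $w(\lfloor X_{ij}/w+u\rfloor-u)$.

*Gauss–Newton step.* Let $\bar X=\bar U\bar\Sigma\bar V^T$ be the part of the SVD of $X$ with singular values at least $\Lambda\tau$. Let $\bar T=\{\bar UA^T+B\bar V^T\}$ be its tangent space, with $\bar T=\{0\}$ if $\bar X=0$. Let $\mathrm{GN}_\tau(X)$ be the minimum-norm minimizer over $\bar T$ of
$$\mathcal L(Y)=\big(\|\mathcal P_\Omega(Y-X_\star)\|_F^2+\|Y-\mathcal SY\|_F^2\big)^{1/2}.$$

**Algorithm 1 (Heat kernel proximal gradient method).**

*Input:* $\Omega$, $\mathcal P_\Omega X_\star$, $p$, $L_1$, $L_2$, $h$, and the number $\mu r$.

1. Draw the batches and $u$, and set $X_0=\mathcal R(0)$. If $X_0=0$, set every $X_t=0$ and stop.
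2. Let $\tau_0$ be the integer power of two in $[\|X_0\|_F,2\|X_0\|_F)$.
3. For $t=0,1,\dots$, with $\tau_t=2^{-t}\tau_0$:
   - Set $Y=\mathrm{GN}_{\tau_t}(X_t)$.
   - If $\mathcal L(Y)>\tau_t/(8\Gamma)$, replace $Y$ by $\mathcal R([X_t]_{\tau_t})$.
   - Set $X_{t+1}=Y$ if $\|Y-X_t\|_F\le2\tau_t$, and $X_{t+1}=X_t$ otherwise.

## 3. Theoretical Analysis

We first specify how the fit between the graphs and the matrix is measured.

**Definition 3 (Graph quality measures).** Let $b=b(h)=\|X_\star-\mathcal SX_\star\|_F$. Following Wang et al. (2025), call the graphs $\psi$-smooth on $X_\star$ if
$$\|\mathcal AX_\star\mathcal B-X_\star\|_{\rm op}\le\delta\sigma_1,\qquad\text{where }\delta:=\sqrt{\psi r/(m\wedge n)}.$$

The function $b(h)$ is nondecreasing, and $b(0)=0$. The next proposition connects the hypotheses of Wang et al. with ours.

**Proposition 1.** (i) $\mu$-graph incoherence implies $\mu$-incoherence, which implies $4\mu$-graph incoherence. (ii) If the graphs are $\psi$-smooth on $X_\star$, then $b(h)\le(1+32h/\lambda)\sqrt{2r}\,\delta\sigma_1$.

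For positive weight vectors $\pi,\rho$, define the norm
$$\|Z\|_{\pi,\rho}=\min_{Z=A+B}\Big\{\max_{x_i^2\le\pi_i\ \forall i}\|A^Tx\|_2+\max_{y_j^2\le\rho_j\ \forall j}\|By\|_2\Big\}.$$
Write $\|Z\|_\flat$ for the case $\pi_i\equiv\alpha_1$, $\rho_j\equiv\alpha_2$, and put $\mathcal N(Z)=2\|\mathcal P_TZ\|_F+8\|Z\|_\flat$. Theorems 1–3 assume that $X_\star$ is $\mu$-incoherent.

**Theorem 1 (Property of the proximal operator).** For all matrices $D$ and $Z$,
$$\|\mathcal Q(X_\star+D+Z)-X_\star\|_F\le2\|D\|_F+\mathcal N(Z).$$

The next theorem shows that a batch of $O(\mu rd)$ entries, with no logarithmic factor, contracts the error in expectation. Write $Z_s(E)=\mathcal F(E-q^{-1}\mathcal P_{\Omega_s}E)$.

**Theorem 2 (Contraction of the iterates).** For every fixed matrix $E$,

$$\mathbb E\,\mathcal N(Z_s(E))^2\le C_0\frac{\mu rd}{qmn}\|E\|_F^2.\tag{5}$$

Moreover, for every band-limited $X$ and $E=X-X_\star$,

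$$\|\mathcal S\mathcal Q(\mathcal G_s(X))-X_\star\|_F\le\tfrac14\|E\|_F+\mathcal N(Z_s(E))+3b.\tag{6}$$

Our sampling condition, with $C$ sufficiently large, is

$$pmn\ge C\mu r\,d(h)\log N.\tag{7}$$

**Theorem 3 (Sweeps and initialization).** Assume (7). For every fixed $X$, with probability at least $1-N^{-20}$,
$$\|\mathcal R(X)-X_\star\|_F\le18b\vee6N^{-20}\|X-X_\star\|_F.$$

Rounding and the Gauss–Newton step extend this estimate to all iterations. This gives our main result.

**Theorem 4.** Let $G_1,G_2$ be arbitrary and let $h\ge0$. Suppose that $X_\star$ is $\mu$-incoherent or $\mu$-graph incoherent, and that (7) holds. With probability at least $1-O(N^{-10})$, the iterates of Algorithm 1 satisfy, simultaneously for all $t\ge0$,

$$\|X_t-X_\star\|_F\le3\cdot2^{-t}\|X_\star\|_F+240\,b(h).\tag{8}$$

In particular, if the graphs are $\psi$-smooth on $X_\star$, then

$$\|X_t-X_\star\|_F\le3\cdot2^{-t}\|X_\star\|_F+240(1+32h/\lambda)\sqrt{2r}\,\delta\sigma_1.\tag{9}$$

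**Remark 1 (Comparison).** At $h=0$ we have $b=0$, so (8) gives exact recovery for $p\gtrsim\mu r\log N/(m\wedge n)$. This removes $\kappa$, $\psi$ and a factor $r$ from (1). That special case matches the sample size of Hariri (2026b) and is not new. The new range is $h>0$, where the optimal graph-free sample size is multiplied by $d(h)/N$ at the price of the term $b(h)$. The smallest $h$ satisfying (7) gives the best bound, and choosing it requires no knowledge of $\psi$, $b$ or $\kappa$. The first term of (8) is at most $\epsilon\sigma_r$ after $O(\log(2r\kappa/\epsilon))$ iterations.

**Remark 2 (Size of the gain).** Suppose that $G_1$ has a spanning subgraph with Laplacian $L_0$, made of $k$ equal-sized components with spectral gap at least $\gamma$. Since $e^{-hL_1}\preceq(I+hL_1)^{-1}\preceq(I+hL_0)^{-1}$,
$$d_1(h)\le k+m/(1+h\gamma),$$
however many false edges have been added. If both graphs contain $k$ equal disjoint cliques covering their vertices and $h\ge1$, then $d\le4k$. In that case $O(\mu rk\log N)$ entries suffice, and false edges affect only $b$.

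For the cycle, the eigenvalues are $4\sin^2(\pi j/m)\ge16j^2/m^2$ for $|j|\le m/2$. Hence $d_1(h)=\operatorname{tr}K_1\le1+m/\sqrt h$.

## 4. Lower Bounds

The following bounds apply to every estimator $\widehat X$, including randomized ones that know the graphs and all parameters. Both use the unobserved-block argument of Candès and Tao (2010).

**Theorem 5.** Let $\mu\ge20$, and suppose that $k=\mu r/20$ is an integer dividing $n$.

(a) Let $G_1$ be any graph on $m\ge2\vee r$ vertices, and let $G_2$ consist of $k$ equal disjoint cliques. Let $h>0$, $M\ge1$, $p\le1/2$ and $h'=256M^2h\log m$. For every estimator, some $\mu$-graph incoherent $X_\star$ of rank $r$ satisfies
$$\mathbb P\big\{\|\widehat X-X_\star\|_F>Mb(h)\big\}\ge\frac12\exp\Big(-\frac{160\,pmn}{\mu r\,d_1(h')}\Big).$$

(b) Let $m=n$, $r\ge2$ and $\psi>0$. Let $g$ be a multiple of $4$ such that $gk$ divides $n$, and suppose that $pn^2\le\mu rn/(40g)$. For any graphs and any estimator, there is a $\mu$-graph incoherent $X_\star$ of rank $r$, on which the graphs are $\psi$-smooth, such that
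$$\mathbb P\big\{\|\widehat X-X_\star\|_F\ge c\sqrt r\,(1\wedge\delta)\,\sigma_1\big\}\ge1/6.$$
If both graphs are cycles, $\delta$ in this bound can be replaced by $(1+g^2/\lambda)\delta$.

By (a), a guarantee such as (8) requires $pmn\gtrsim\mu r\,d_1(h')\log N$ for large $N$. This matches (7) up to a constant whenever $d_1(h')\asymp d(h)$. An example is $h\ge1$ with $G_1$ a union of at least $k$ equal disjoint cliques.

By (b) with $g=4$, no positive $\psi$ permits exact recovery from $o(\mu rn)$ entries, whatever the graphs. In that range, for $\delta\le1$, the limiting error in (9) at $h=\lambda$ has the best possible order. On cycles, $h=g^2$ gives $d(h)\le4n/g$. The whole trade-off between (7) and (9) is then sharp up to the factor $\log N$ in the sample size, as long as $(1+h/\lambda)\delta\le1$.

## 5. Conclusions

Similarity graphs replace the ambient dimension in the optimal sampling rate by a heat kernel dimension, at the cost of an error proportional to the high-frequency part of the matrix. The improvement is statistical. Our iterations solve semidefinite programs and are much more expensive than those of GSGD or of Hariri (2026b), and our constants are large. We do not show that GSGD itself has these guarantees. Achieving them with iterations of nearly linear cost remains open.

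---

# Supplemental Material

We discuss the implementation and then prove Proposition 1 and Theorems 1–5. The technical lemmas are proved at the end.

## A. Implementation and Computational Complexity

By (3), evaluating $\mathcal Q$ is a convex quadratic semidefinite program with blocks of order at most $N$. A sweep solves $O(\log N)$ such programs, and a Gauss–Newton step solves one linear least squares problem. The analysis assumes exact arithmetic and exact solutions of these convex subproblems. If rank-$r$ factors are wanted, truncating the SVD of $X_t$ at most doubles its Frobenius error.

## B. Proof of Proposition 1

(i) Write $L_W=(1+\beta)(I-z\mathcal A)$ with $z=\beta/(1+\beta)$. The matrix $\mathcal A$ is nonnegative with unit row sums. The power series of $(1-x)^{-1/2}$ has nonnegative coefficients, so $L_W^{-1/2}$ is also nonnegative with unit row sums. Hence $\|U\|_{2,\infty}\le\|L_W^{1/2}U\|_{2,\infty}$.

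All nonconstant coefficients of $(1-x)^{1/2}$ are negative. The absolute row sums of $L_W^{1/2}$ are therefore at most $\sqrt{1+\beta}\,(2-\sqrt{1-z})=2\sqrt{1+\beta}-1<2$. This gives the second implication. The same arguments apply to $V$.

(ii) The case $h=0$ is trivial. For $h>0$, expand in products of Laplacian eigenvectors. The map $X\mapsto X-\mathcal AX\mathcal B$ multiplies the coefficient with eigenvalues $(x,y)$ by $1-(1+\lambda x)^{-1}(1+\lambda y)^{-1}$. This is at least $(1+32h/\lambda)^{-1}$ when $x\vee y>1/(32h)$. Thus $b\le(1+32h/\lambda)\|X_\star-\mathcal AX_\star\mathcal B\|_F$, and the last matrix has rank at most $2r$. ∎

## C. Proof of Theorem 1

Up to an additive constant, the objective in (4) equals $\frac12\|X-2Y\|_F^2+\frac14(\phi_1+\phi_2)(X)$. Proximal maps of convex functions are nonexpansive, so $\mathcal Q$ is $2$-Lipschitz. It therefore suffices to treat $D=0$.

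We use the little Grothendieck inequality (see Nesterov 1998): if $M,P\succeq0$ and all $P_{ii}\le1$, then $\langle P,M\rangle\le\frac\pi2\max_{\|x\|_\infty\le1}x^TMx$. Taking $M=AA^T$ and rescaling gives

$$\|P^{1/2}A\|_F\le\sqrt{\pi/2}\max_{x_i^2\le\alpha_1}\|A^Tx\|_2\qquad(P\in\mathcal C_1).\tag{10}$$

Let $X=\mathcal Q(X_\star+Z)$, $\Delta=X-X_\star$ and $\zeta=(\|\Delta\|_F^2+\Phi(X)/4)^{1/2}$. Since $\Phi(X_\star)=0$, comparing objective values at $X$ and $X_\star$ gives $\zeta^2\le2\langle Z,\Delta\rangle$.

Write $X=P^{1/2}G$ with $P\in\mathcal C_1$ and $\|G\|_F^2=\phi_1(X)$. We have $\|XV\|_F\le\|GV\|_F$ and $XQ_\perp=\Delta Q_\perp$. Hence
$$\|GQ_\perp\|_F^2\le\phi_1(X)-\|XV\|_F^2=\phi_1(X)-\|X\|_F^2+\|\Delta Q_\perp\|_F^2\le\Phi(X)+\|\Delta\|_F^2\le4\zeta^2.$$
Also $\mathcal P_{T^\perp}\Delta=P^{1/2}GQ_\perp-UU^T\Delta Q_\perp$. Applying (10) to $P$ and to $UU^T$ gives, for every $A$,
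$$\langle A,\mathcal P_{T^\perp}\Delta\rangle\le3\sqrt{\pi/2}\,\zeta\max_{x_i^2\le\alpha_1}\|A^Tx\|_2.$$
The transposed argument bounds $\langle B,\mathcal P_{T^\perp}\Delta\rangle$ by $3\sqrt{\pi/2}\,\zeta\max_{y_j^2\le\alpha_2}\|By\|_2$. Minimizing over $Z=A+B$ gives $\langle Z,\mathcal P_{T^\perp}\Delta\rangle\le4\zeta\|Z\|_\flat$. Finally, $\langle Z,\mathcal P_T\Delta\rangle\le\zeta\|\mathcal P_TZ\|_F$. Thus $\|\Delta\|_F\le\zeta\le\mathcal N(Z)$. ∎

## D. Proof of Theorem 2

The first lemma handles independent entries. The second reduces filtered noise to that case.

**Lemma 1.** If $W$ has independent centered entries, then $\mathbb E\|W\|_{\pi,\rho}^2\le224\sum_{ij}(\pi_i+\rho_j)\mathbb EW_{ij}^2$.

**Lemma 2.** Let $K\in\mathbb R^{m\times m}$ be symmetric with unit row sums and entries in $[0,\nu]$, where $\nu\le1$. There is a finite random family of pairwise disjoint sets $I_t$, and vectors $c_t$ with pairwise disjoint supports, such that
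$$K^2=\mathbb E\sum_t\mathbf 1_{I_t}c_t^T,\qquad\mathbb E\sum_t|I_t|^kc_{tj}^2\le96\,\nu^{2-k}\quad(k=1,2;\ 1\le j\le m).$$

Put $W=E-q^{-1}\mathcal P_{\Omega_s}E$ and $Z=\mathcal FW$. The entries of $W$ are independent and centered, with $\mathbb EW_{ij}^2\le E_{ij}^2/q$. Set $\nu_1=d_1/m$, $\nu_2=d_2/n$ and
$$\theta=\alpha_1\nu_2+\alpha_2\nu_1=\mu rd/(mn).$$

*1. Controlling $\|\mathcal P_TZ\|_F$.* The vector $U^TK_1^2e_i$ is a convex combination of rows of $U$, so its squared norm is at most $\alpha_1$. Also $\|K_2^2e_j\|_2^2\le\|K_2e_j\|_2^2\le\nu_2$. Therefore
$$\mathbb E\|U^TZ\|_F^2=\sum_{ij}\mathbb EW_{ij}^2\,\|U^TK_1^2e_i\|_2^2\,\|K_2^2e_j\|_2^2\le\alpha_1\nu_2\|E\|_F^2/q.$$
Adding the analogous bound for $ZV$ gives $\mathbb E\|\mathcal P_TZ\|_F^2\le\theta\|E\|_F^2/q$.

*2. Controlling $\|Z\|_\flat$.* Apply Lemma 2 to $K_1$ and $K_2$, obtaining families $(I_t,c_t)$ and $(I_v',c_v')$ independent of each other and of $W$. Discard the empty sets, and write $\mathbb E'$ for expectation over these families. Let $R_1$ and $R_2$ have the orthonormal columns $\mathbf 1_{I_t}/\sqrt{|I_t|}$ and $\mathbf 1_{I_v'}/\sqrt{|I_v'|}$. Then
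$$Z=\mathbb E'[R_1\widetilde WR_2^T],\qquad\widetilde W_{tv}=\sqrt{|I_t||I_v'|}\;c_t^TWc_v'.$$
Given the families, the entries of $\widetilde W$ depend on disjoint sets of entries of $W$. They are therefore independent and centered.

Put $\pi_t=\alpha_1|I_t|$ and $\rho_v=\alpha_2|I_v'|$. If all $x_i^2\le\alpha_1$, then $(R_1^Tx)_t^2\le\pi_t$, and likewise for $R_2$. Transporting a decomposition of $\widetilde W$ by $R_1$ and $R_2$ thus gives $\|R_1\widetilde WR_2^T\|_\flat\le\|\widetilde W\|_{\pi,\rho}$. By Lemma 2,
$$\mathbb E\sum_{tv}\pi_t\widetilde W_{tv}^2=\alpha_1\sum_{ij}\mathbb EW_{ij}^2\;\mathbb E'\Big[\sum_t|I_t|^2c_{ti}^2\Big]\,\mathbb E'\Big[\sum_v|I_v'|c_{vj}'^2\Big]\le96^2\alpha_1\nu_2\|E\|_F^2/q.$$
The same bound with $\alpha_2\nu_1$ holds for the weights $\rho_v$. Jensen's inequality and Lemma 1 now give $\mathbb E\|Z\|_\flat^2\le224\cdot96^2\,\theta\|E\|_F^2/q$. This proves (5).

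*3. Combination.* The operators $\mathcal F$ and $\mathcal S$ commute. The eigenvalues of $\mathcal I-\mathcal F$ lie in $[0,1]$, and on band-limited matrices they are at most $1-e^{-1/8}\le1/8$. For band-limited $X$ we have $\|E-\mathcal SE\|_F=b$. Hence

$$\mathcal G_s(X)=X_\star+(\mathcal I-\mathcal F)E+Z_s(E),\qquad\|(\mathcal I-\mathcal F)E\|_F\le\tfrac18\|E\|_F+b.\tag{11}$$

Theorem 1 and the inequality $\|\mathcal SY-X_\star\|_F\le\|Y-X_\star\|_F+b$ yield (6). ∎

## E. Proof of Theorem 3

Since $q\ge p/J$, a large enough constant in (7) ensures, by (5), that

$$q\ge1/(mn),\qquad\mathbb E\,\mathcal N(Z_s(E))^2\le40^{-2}\|E\|_F^2\quad\text{for every fixed }E.\tag{12}$$

**Lemma 3.** Let $e_s,\xi_s\ge0$ be determined by $\Omega_1,\dots,\Omega_s$, with $e_0$ deterministic. Suppose that
$$e_s\le(\tfrac14+\xi_s)e_{s-1}+3b,\qquad\mathbb E[\xi_s\mid\Omega_1,\dots,\Omega_{s-1}]\le\tfrac1{40}.$$
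With probability at least $1-N^{-20}$, more than half of the indices $s\in\{1,\dots,J\}$ satisfy $e_s\le\varepsilon:=6b\vee N^{-20}e_0$.

Take $e_s=\|X^{(s)}-X_\star\|_F$ and $\xi_s=\mathcal N(Z_s(X^{(s-1)}-X_\star))/e_{s-1}$, with $0/0=0$. By (6) and (12), the lemma applies. On its event, more than half of the iterates lie within $\varepsilon$ of $X_\star$. The selected ball then has radius at most $2\varepsilon$ and contains one of these iterates. So $\|\mathcal R(X)-X_\star\|_F\le3\varepsilon$. The claim follows because $e_0\le2(\|X-X_\star\|_F\vee b)$. ∎

## F. Proof of Theorem 4

Call a scale $\tau>0$ *critical* if one of $b,\sigma_1,\dots,\sigma_r$ lies in $[\tau/\Lambda,2\Lambda\tau]$. The next two lemmas handle all other scales on a single event.

**Lemma 4.** Assume (7). With probability $1-O(N^{-10})$, every matrix $Y$ satisfies

$$\|Y-X_\star\|_F\le12b+\Gamma\big(\mathcal L(Y)+\|\mathcal P_{T^\perp}Y\|_F\big).\tag{13}$$

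**Lemma 5.** Suppose that (13) holds for all matrices. Let $\tau>0$ satisfy $\tau\ge48b$ and $\|X-X_\star\|_F\le\tau$, and put $Y=\mathrm{GN}_\tau(X)$.

(i) If $\mathcal L(Y)\le\tau/(8\Gamma)$, then $\|Y-X_\star\|_F\le\tau/2$.

(ii) If $\tau$ is not critical, then $\mathcal L(Y)\le\tau/(8\Gamma)$.

*1. Critical scales.* The critical powers of two form a deterministic set of size at most $(r+1)(60\log_2N+2)$. Fix one of them with $\tau\ge48b$.

Except with probability $2mnN^{-16}\le N^{-14}$, none of the numbers $(X_\star)_{ij}/w+u$ lies within $N^{-16}$ of an integer. In that case $[X]_\tau=[X_\star]_\tau$ for *every* $X$ with $\|X-X_\star\|_F\le\tau$.

The matrix $[X_\star]_\tau$ is independent of the batches and lies within $\sqrt{mn}\,w\le N^{17}\tau/2$ of $X_\star$. Conditionally on $u$, Theorem 3 bounds the error of its sweep by $18b\vee3N^{-3}\tau\le\tau/2$. A union bound shows that, with probability $1-O(N^{-10})$,

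$$\|X-X_\star\|_F\le\tau\quad\Longrightarrow\quad\|\mathcal R([X]_\tau)-X_\star\|_F\le\tau/2\tag{14}$$

for all $X$ and all critical powers of two $\tau\ge48b$. From now on, assume (13), (14) and the conclusion of Theorem 3 at $X=0$.

*2. Initialization.* Write $e_t=\|X_t-X_\star\|_F$. We have $e_0\le18b\vee\frac14\|X_\star\|_F$. If $e_0\le\frac14\|X_\star\|_F$, then $\|X_0\|_F\ge\frac34\|X_\star\|_F\ge e_0$. Hence in all cases $e_0\le18b\vee\|X_0\|_F$, which settles the case $X_0=0$. Otherwise,
$$e_0\le18b\vee\tau_0,\qquad\tau_0\le2\|X_\star\|_F+2e_0\le3\|X_\star\|_F+36b.$$

*3. Induction.* Suppose that $\tau_t\ge48b$ and $e_t\le\tau_t$. If the Gauss–Newton candidate is kept, its error is at most $\tau_t/2$ by Lemma 5(i). Otherwise $\tau_t$ is critical by Lemma 5(ii), and (14) gives the same bound for the replacement. In both cases $\|Y-X_t\|_F\le3\tau_t/2$. Thus $Y$ is accepted and $e_{t+1}\le\tau_{t+1}$.

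Let $t_*$ be the first index with $\tau_{t_*}<48b$, and put $t_*=\infty$ if there is none. For $t<t_*$ we have $e_t\le2^{-t}\tau_0$, which gives (8). If $t_*$ is finite, then $e_{t_*}\le48b$. The later steps have total length at most $\sum_{t\ge t_*}2\tau_t<192b$, so $e_t\le240b$ for $t\ge t_*$. This proves (8). Proposition 1 gives the graph incoherent case and (9). ∎

## G. Proof of Theorem 5

By Proposition 1(i), a rank-$r$ matrix is $\mu$-graph incoherent if $\|U\|_{2,\infty}^2\le5k/m$ and $\|V\|_{2,\infty}^2\le5k/n$. Note that $k\ge r$.

**(a)** We truncate a heat kernel, a standard device in the study of spectral profiles (Goel et al. 2006). Choose $i$ with $(e^{-h'L_1})_{ii}=\nu:=d_1(h')/m$, and put $z=e^{-h'L_1/2}e_i$. Then $z\ge0$, $\|z\|_1=1$ and $\|z\|_2^2=\nu\ge1/m$.

Let $(\ell_a,\varphi_a)$ be orthonormal eigenpairs of $L_1$. The weights $\omega_a=\varphi_a(i)^2e^{-h'\ell_a}/\nu$ sum to one. By Jensen's inequality,
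$$h'z^TL_1z/\nu=\sum_a\omega_a\log e^{h'\ell_a}\le\log(1/\nu)\le\log m.$$

Let $f=(z-\nu/4)_+$ entrywise. Its support has at most $4/\nu$ elements. Since $(x-a)_+^2\ge x^2-2ax$ for $x,a\ge0$, we have $\|f\|_2^2\ge\nu/2$. Truncation does not increase differences across edges, so $f^TL_1f\le z^TL_1z$. Therefore
$$\|(I-\Pi_1)f\|_2^2\le32h\,f^TL_1f\le\frac{64h\log m}{h'}\|f\|_2^2=\frac{\|f\|_2^2}{4M^2}.$$

Let $u_1=\mathbf 1/\sqrt m,u_2,\dots,u_r$ be discrete cosine basis vectors, whose squared entries are at most $2/m$. Let $v_1,\dots,v_r$ be normalized indicators of distinct cliques of $G_2$. Define
$$X_\pm=(u_1\pm\eta f)v_1^T+\eta^2\sum_{a=2}^ru_av_a^T.$$
For small $\eta>0$, both matrices have rank $r$ and, by continuity of their column spaces, the required incoherence. Their values of $b(h)$ are at most $\eta\|f\|_2/(2M)+\eta^2\sqrt r<\eta\|f\|_2/M$. Since $\|X_+-X_-\|_F=2\eta\|f\|_2$, no output is within $Mb(h)$ of both.

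The two matrices differ in at most $(4/\nu)(n/k)=80mn/(\mu r\,d_1(h'))$ entries. If none of these is observed, the data coincide. The claim follows from $1-p\ge e^{-2p}$.

**(b)** Split $\{1,\dots,n\}$ into $k$ equal consecutive blocks, and each block into cells of $g$ consecutive indices. For cycles, use the cyclic order. For a cell $\mathsf c$, let $f_{\mathsf c}(j)=\sin^3(2\pi j/g)$ on $\mathsf c$ and zero elsewhere. Then $f_{\mathsf c}\perp\mathbf 1$ and $\|f_{\mathsf c}\|_2^2\ge g/4$.

For $1\le a<r$, let $u_a$ and $v_a$ be the normalizations of $\sum s_{\mathsf c}f_{\mathsf c}$ and $\sum f_{\mathsf c}$. Both sums run over the cells of block $a$, and the $s_{\mathsf c}$ are independent uniform signs. For $0<\gamma\le1$, put
$$X_\star=\mathbf 1\mathbf 1^T/n+\gamma\sum_{a<r}u_av_a^T.$$
This is an SVD with $\sigma_1=1$, and the squared row norms of its singular frames are at most $(1+4k)/n\le5k/n$.

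Suppose that $\|(I-\mathcal A)x\|_2$ and $\|(I-\mathcal B)x\|_2$ are at most $\eta\|x\|_2$ on the span of the $f_{\mathsf c}$. Since $\mathcal A$ and $\mathcal B$ are contractions fixing $\mathbf 1$, we get $\|\mathcal AX_\star\mathcal B-X_\star\|_{\rm op}\le2\gamma\eta$. So $\gamma=1\wedge\delta/(2\eta)$ ensures $\psi$-smoothness. We can always take $\eta=1$.

On a cycle, $x=\sum x_{\mathsf c}f_{\mathsf c}$ is the restriction to the integers of a $C^2$ function whose second derivative is at most $C|x_{\mathsf c}|/g^2$ in absolute value on cell $\mathsf c$. Each second difference involves at most two cells, so $\|L_ix\|_2\le Cg^{-2}\|x\|_2$. We can then take $\eta=1\wedge C\lambda/g^2$, which gives $\gamma\ge c\,(1\wedge(1+g^2/\lambda)\delta)$.

Write $X_\star=\mathbf 1\mathbf 1^T/n+\sum s_{\mathsf c}M_{\mathsf c}$. The matrices $M_{\mathsf c}$ have disjoint supports of size at most $gn/k$ and equal norms, with $\sum\|M_{\mathsf c}\|_F^2=\gamma^2(r-1)$. Each support is unobserved with probability at least $1-pgn/k\ge1/2$. Hence at least a quarter of the supports are unobserved with probability at least $1/3$.

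Guess $s_{\mathsf c}$ by the sign of $\langle\widehat X-\mathbf 1\mathbf 1^T/n,M_{\mathsf c}\rangle$, breaking ties arbitrarily. Given the data and the estimator's randomness, the unobserved signs are uniform. So at least half of them are guessed wrongly with conditional probability at least $1/2$. Each wrong guess contributes at least $\|M_{\mathsf c}\|_F^2$ to the squared error. Thus $\|\widehat X-X_\star\|_F^2\ge\gamma^2(r-1)/8\ge\gamma^2r/16$ with probability at least $1/6$. Some fixed choice of signs attains this probability. ∎

## Proofs of Technical Lemmas

### Proof of Lemma 1

By symmetrization, $\mathbb E\|W\|_{\pi,\rho}^2\le4\,\mathbb E\|(\epsilon_{ij}W_{ij})\|_{\pi,\rho}^2$ for independent uniform signs $\epsilon_{ij}$. Condition on $W$. Let $a_i$, $a_j'$ and $S$ be the row sums, column sums and total sum of the array $(\pi_i+\rho_j)W_{ij}^2$. Let $A$ keep the entries $\epsilon_{ij}W_{ij}$ with $a_i\ge a_j'$, and let $B$ keep the rest.

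For $l\in\mathbb Z$, put
$$I_l=\{i:a_i\ge2^l\},\qquad H_l=\{j:2^l\le a_j'<2^{l+1}\}.$$
Every nonzero column belongs to some $H_l$, and the columns of $A$ indexed by $H_l$ are supported on $I_l$.

Fix $x$ with $x_i^2\le\pi_i$. The variables $(A^Tx)_j$ are independent Rademacher sums with variances at most $a_j'$. For $j\in H_l$ and $z=2^{-l-3}$ we have $2za_j'\le1/2$, and so
$$\mathbb E_\epsilon e^{z(A^Tx)_j^2}\le(1-2za_j')^{-1/2}\le e^{2za_j'}.$$
By convexity, the maximum of $\sum_{j\in H_l}(A^Tx)_j^2$ over the box is attained at one of $2^{|I_l|}$ sign patterns. Bounding the exponential of the maximum by the sum of the exponentials, and using Jensen's inequality, gives
$$\mathbb E_\epsilon\max_x\sum_{j\in H_l}(A^Tx)_j^2\le2^{l+3}|I_l|\log2+2\sum_{j\in H_l}a_j'.$$
Since $\sum_l2^l|I_l|\le2\sum_ia_i=2S$, summing over $l$ gives $\mathbb E_\epsilon\max_x\|A^Tx\|_2^2\le(16\log2+2)S\le14S$. The same argument applies to $B^T$. Hence $\mathbb E\|W\|_{\pi,\rho}^2\le4\cdot56\,\mathbb ES$. ∎

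### Proof of Lemma 2

Unit row sums imply $m\nu\ge1$. Put $M=\lceil m\nu\rceil$ and $a=1/(2m\nu)$. Then $Ma\le1$, $(M-1)a\le1/2$, and $\gamma:=(1-a)^{M-1}\ge1/2$.

Perform $M$ independent trials. In trial $t$, choose a uniform index $l_t$. Given $l_t$, draw independent Bernoulli variables $\chi_{ti},\chi_{ti}'$, $1\le i\le m$, with means $K_{il_t}/(2\nu)$. Each has unconditional mean $a$.

Let $I_t$ be the set of indices $i$ with $\chi_{ti}=1$ and $\chi_{t'i}=0$ for all $t'\ne t$. These sets are disjoint, and
$$\mathbb E[\mathbf 1\{i\in I_t\}\chi_{tj}']=\gamma\,(K^2)_{ij}/(4m\nu^2).$$

Put $w=4m\nu^2/(\gamma M)\le8\nu$ and $n_j=\sum_t\chi_{tj}'$. For each $j$ with $n_j>0$, choose uniformly one trial $t$ with $\chi_{tj}'=1$ and set $c_{tj}=wn_j$. Set all other coordinates to zero, so that the supports are disjoint. Given the trials, $c_{tj}$ has mean $w\chi_{tj}'$ and second moment $w^2n_j\chi_{tj}'$. The formula for the mean proves the identity for $K^2$.

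For the moment bounds, use $|I_t|\le\sum_i\chi_{ti}$. Given $l_t$, this sum is independent of $\chi_{tj}'$. It has mean $1/(2\nu)$ and second moment at most $1/(2\nu)+1/(4\nu^2)$, so its $k$-th moment is at most $\nu^{-k}$ for $k=1,2$. Also $n_j\chi_{tj}'=\chi_{tj}'(1+\sum_{t'\ne t}\chi_{t'j}')$. Therefore
$$\mathbb E\sum_t|I_t|^kc_{tj}^2\le Mw^2\nu^{-k}a\,(1+(M-1)a)\le96\,\nu^{2-k}.\qquad∎$$

### Proof of Lemma 3

If $\varepsilon=0$, all $e_s$ vanish. Otherwise put $g_s=e_s\vee\varepsilon$. If $e_s>\varepsilon$, then $3b\le e_s/2$, and so $g_s\le\frac12(1+4\xi_s)g_{s-1}$. If $e_s\le\varepsilon$, then $g_s\le g_{s-1}$.

We have $g_J\ge\varepsilon$ and $g_0\le N^{20}\varepsilon\le2^{J/6}\varepsilon$. If at least $J/2$ indices have $e_s>\varepsilon$, it follows that $\prod_{s=1}^J(1+4\xi_s)\ge2^{J/3}$. This product has expectation at most $1.1^J\le2^{J/6}$. By Markov's inequality, the event has probability at most $2^{-J/6}\le N^{-20}$. ∎

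### Proof of Lemma 4

On the space of band-limited matrices, consider the affine maps $\mathcal H_s=\mathcal S\mathcal P_T\mathcal G_s$. Set $Y_0=\mathcal SX_\star$ and $Y_s=\mathcal H_s(Y_{s-1})$. By (11), (12) and $\mathcal P_TX_\star=X_\star$, the errors $\|Y_s-X_\star\|_F$ satisfy the hypotheses of Lemma 3 with $e_0=b$. So, with probability at least $1-N^{-20}$, some $s>J/2$ has $\|Y_s-X_\star\|_F\le6b$.

The linear part of $\mathcal H_s$ is $\mathcal D_sE=\mathcal S\mathcal P_T((\mathcal I-\mathcal F)E+Z_s(E))$. For every fixed band-limited $E$, (12) gives $\mathbb E\|\mathcal D_sE\|_F^2\le\frac14\|E\|_F^2$. Put $\mathcal M_{s,k}=\mathcal D_s\cdots\mathcal D_{k+1}$, with $\mathcal M_{s,s}=\mathcal I$. The factors are independent, so bounding the operator norm by the Hilbert–Schmidt norm gives
$$\mathbb E\|\mathcal M_{s,k}\|\le\sqrt{mn}\,2^{k-s}\le N2^{k-s-1}.$$
By Markov's inequality and a union bound, with probability $1-O(N^{-10})$ every $s$ with $J/2<s\le J$ satisfies
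$$\|\mathcal M_{s,0}\|\le\tfrac12,\qquad\sum_{k=1}^s\|\mathcal M_{s,k}\|\le N^{12}.$$
Fix such an $s$ that also has $\|Y_s-X_\star\|_F\le6b$.

Now let $Y$ be arbitrary, and put
$$\omega=\|\mathcal P_\Omega(Y-X_\star)\|_F+\|Y-\mathcal SY\|_F+\|\mathcal P_{T^\perp}Y\|_F.$$
The matrices
$$G_k:=\mathcal SY-\mathcal H_k(\mathcal SY)=\mathcal S\mathcal P_{T^\perp}\mathcal SY+q^{-1}\mathcal S\mathcal P_T\mathcal F\mathcal P_{\Omega_k}(\mathcal SY-X_\star)$$
satisfy $\|G_k\|_F\le2\omega/q\le N^2\omega/2$. Unrolling $\mathcal SY-Y_k=\mathcal D_k(\mathcal SY-Y_{k-1})+G_k$ gives
$$\mathcal SY-Y_s=\mathcal M_{s,0}\mathcal S(Y-X_\star)+\sum_{k=1}^s\mathcal M_{s,k}G_k.$$
Consequently,
$$\|Y-X_\star\|_F\le\omega+\tfrac12\|Y-X_\star\|_F+\tfrac12N^{14}\omega+6b.$$
Rearranging proves (13), because $\omega\le\sqrt2\,(\mathcal L(Y)+\|\mathcal P_{T^\perp}Y\|_F)$ and $\sqrt2\,(N^{14}+2)\le\Gamma$. ∎

### Proof of Lemma 5

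Write $\bar P=\bar U\bar U^T$ and $\bar Q=\bar V\bar V^T$, and let $\mathcal P_{\bar T}$ be the orthogonal projection onto $\bar T$.

(i) Since $P_\perp\bar U=P_\perp(X-X_\star)\bar V\bar\Sigma^{-1}$, we have $\|P_\perp\bar P\|_{\rm op}\le1/\Lambda$. Likewise $\|\bar QQ_\perp\|_{\rm op}\le1/\Lambda$. Every $G\in\bar T$ equals $\bar PG+(I-\bar P)G\bar Q$, so $\|\mathcal P_{T^\perp}G\|_F\le2\|G\|_F/\Lambda$. Moreover,
$$\|\mathcal P_{T^\perp}\bar X\|_F=\|P_\perp(X-X_\star)\bar QQ_\perp\|_F\le\tau/\Lambda.$$

Put $e=\|Y-X_\star\|_F$. The matrix $Y-\bar X=\mathcal P_{\bar T}(Y-X)$ has norm at most $e+\tau$. Hence $\|\mathcal P_{T^\perp}Y\|_F\le(2e+3\tau)/\Lambda$. Now (13) gives
$$e\le\tau/4+\tau/8+(2e+3\tau)/\Gamma.$$
Since $\Gamma\ge2^{15}$, this implies $e\le\tau/2$.

(ii) As $\tau$ is not critical and $b\le\tau/48$, we have $b<\tau/\Lambda$. We can also split the SVD as $X_\star=X_++X_-$. Here $X_+$ has some rank $j$ with nonzero singular values above $2\Lambda\tau$, and $\|X_-\|_F\le\sqrt r\,\tau/\Lambda\le\tau$.

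By Weyl's inequality, $X$ has exactly $j$ singular values that are at least $\Lambda\tau$. Thus $\bar X$ is a best rank-$j$ approximation of $X$, and $\|\bar X-X_+\|_F\le2\|X-X_+\|_F\le4\tau$. Using the pseudoinverse identity $X_+=X_+X_+^\dagger X_+$, we obtain
$$(I-\bar P)X_+(I-\bar Q)=(I-\bar P)(X_+-\bar X)\,X_+^\dagger\,(X_+-\bar X)(I-\bar Q).$$
The right side has Frobenius norm at most $16\tau^2/(2\Lambda\tau)=8\tau/\Lambda$. Hence $\|\mathcal P_{\bar T}X_\star-X_\star\|_F\le(8+\sqrt r)\tau/\Lambda$.

Finally, $\mathcal L(G)\le2\|G-X_\star\|_F+b$ for every $G$. Since $Y$ minimizes $\mathcal L$ over $\bar T$,
$$\mathcal L(Y)\le\mathcal L(\mathcal P_{\bar T}X_\star)\le(17+2\sqrt r)\,\tau/\Gamma^2\le\tau/(8\Gamma).\qquad∎$$
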